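# Nonmanipulable Testing of Stationary Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

An expert forecasts a binary process one period at a time, and the tester knows only that the process is stationary. We construct a test, based on the infinite sequence of realized forecasts and outcomes, that passes an informed expert with probability one on every stationary process. Yet every strategy of an uninformed expert fails with probability one on some stationary ergodic process, which can be chosen arbitrarily close to any given ergodic process. The test asks only whether each forecast exceeds one half, and it forgives all errors that eventually stay below some constant less than one half. No prior belief supports the test, since a Bayesian with any prior over stationary processes passes almost surely under that prior.

## 1 Introduction

A tester who knows nothing about a stochastic process cannot use one-period forecasts to tell an expert from a charlatan. Even with infinite data, a Borel test that always passes correct forecasts can be passed with high probability by someone who knows nothing (Shmaya (2008)). Effective testing therefore requires the tester to know something, and the question is how much.

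Stewart (2009) shows that a prior belief is enough, provided that the tester does not learn too quickly. His test passes the expert if her forecasts outperform the tester's own. The tester must commit to a prior, however, and must reject some true experts, including one whose process is the mean of that prior. In empirical work it is far more common to assume only that the process is stationary. Is this assumption enough?

There are reasons to expect that it is not. Every mixture of stationary processes is stationary, so a test that passes all true experts also passes every Bayesian under her own prior. No test in Stewart's spirit can then have any power. Moreover, the set of stationary processes is compact and convex, so a minmax argument rules out tests that reject in finite time.

This paper shows that, with infinite data, stationarity is nonetheless enough. We construct a test for binary outcomes with two properties.

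1. On every stationary process, a true expert passes with probability one. She still passes if she has private information, or if her forecasts are wrong in every period by as much as some constant less than $1/2$.
2. Every forecasting strategy, however it randomizes and adapts to the data, fails with probability one on some stationary ergodic process. This process can be obtained by altering an arbitrarily small fraction of the outcomes of any given ergodic process.

The constant $1/2$ is optimal, since the forecast $1/2$ is never wrong by more than that.

The test examines only the periods that follow a record run of zeros, which we call reviews. Some processes have the property that the first review after a distant, fixed date is very likely to have outcome 1. Under stationarity, the tester can verify this property from the data. Anyone who knows the process, or has a correct prior over it, knows how distant the date must be, and can therefore announce some of these ones in advance.

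The property is compatible with ones being rare among reviews, because a fixed date tends to fall within an unusually long wait. A false expert would have to recognize which waits are unusually long. Against any given strategy, we make all waits so long that the strategy no longer tells them apart. The main task is to do this within a stationary process.

## 2 Related literature

Tests that use only realized forecasts and outcomes are called *prequential* (Dawid (1984)). Their manipulability was established in increasing generality by Foster and Vohra (1998), Sandroni (2003), Olszewski and Sandroni (2008), and Shmaya (2008). Dekel and Feinberg (2006), Olszewski and Sandroni (2009a), and Al-Najjar et al. (2010) obtain nonmanipulable tests that are not prequential.

Stewart (2009) and Feinberg and Lambert (2015) obtain prequential tests by rejecting true experts on a topologically small set. Pomatto (2021) characterizes the classes of processes that can be tested in finite time, and finds that optimal tests compare the expert with a Bayesian observer. For compact convex classes, Olszewski and Sandroni (2009b) prove that tests that reject in finite time are manipulable.

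The closest result is due to Sandroni and Shmaya (2014), who construct a nonmanipulable prequential test for exchangeable processes. Their test recovers the expert's entire de Finetti prior from the exact values of her forecasts, and their false expert must draw one exchangeable theory before seeing any data. Here the class contains all stationary processes, the false expert is unrestricted, and forecasts need only be roughly right. Their conclusion is stronger in one respect: the false expert fails on a residual subset of their class, whereas we obtain a dense subset of ours.

Bailey (1976) and Ryabko (1988) show that no forecasting rule converges to the true probabilities on all stationary ergodic processes; see also Györfi, Morvai, and Yakowitz (1998). This does not by itself yield a test. The tester could estimate the realized ergodic component and require convergence to its forecasts, but that would reject some true experts on nonergodic processes (see Al-Najjar and Shmaya (2018)).

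Our construction is a form of cutting and stacking (see Shields (1996)). It also exploits a phenomenon identified by Blackwell (1980): convergence in probability gives almost sure convergence along a subsequence, but finding the subsequence requires knowledge of the distribution.

## 3 The test

Let $\Omega=\{0,1\}^{\mathbb N}$, write $\omega^t=(\omega_1,\dots,\omega_t)$, and let $L$ denote the shift, $(L\omega)_t=\omega_{t+1}$. A distribution $P\in\Delta(\Omega)$ is *stationary* if it is invariant under $L$. It is *ergodic* if, in addition, every shift-invariant Borel set has probability 0 or 1.

Before each period $t$, the expert reports a probability $p_t\in[0,1]$ that $\omega_t=1$. A *test* is a Borel set of pairs $((p_t)_t,\omega)$ on which the expert passes. A *true expert* reports $p_t=P(\omega_t=1\mid\omega^{t-1})$. A *false expert* uses a strategy $\sigma$, which is a sequence of Borel maps $p_t=\sigma_t(\xi,\omega^{t-1})$, where $\xi$ is uniform on $[0,1]$ and independent of $\omega$. This covers all behavioral strategies and all lotteries over distributions. Her forecasts need not be consistent with stationarity.

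A *run* is a maximal block of consecutive zeros. Period $t$ is a *review* if a run ends in period $t-2$ and is strictly longer than every earlier run. Whether $t$ is a review is thus determined by $\omega^{t-1}$. For example, if the data begin $011010010$, then periods 3 and 9 are reviews.

Let $A_n\subset\Omega$ be the event that there is a review in some period $t\ge n$ and the first such review has outcome 1. Define
$$
\varphi_n(\omega)=\liminf_{T\to\infty}\frac1T\sum_{s=0}^{T-1}\mathbf 1_{A_n}(L^s\omega),
\qquad
G=\{\omega:\varphi_n(\omega)\to1\text{ as }n\to\infty\}.
$$
The number $\varphi_n$ is the frequency with which $A_n$ occurs when the clock is restarted at successive dates.

An *alarm* is a review $t$ with $p_t>1/2$. An alarm is a *hit* if $\omega_t=1$ and a *miss* otherwise. The expert passes the test if at least one of the following holds:

1. $\omega\notin G$.
2. There are infinitely many alarms, and the proportion of hits among the alarms to date has a positive lower limit.

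The test is Borel, and it depends on each forecast only through whether it exceeds $1/2$.

### 3.1 The tester's decision problem

Stewart (2009, Section 3.1) observes that the requirement never to reject a true expert suits a tester with maxmin preferences and a rich set of priors. Our tester is of this kind: she entertains every prior over stationary processes.

She can screen experts with a contract, as in Olszewski and Sandroni (2007). The expert receives a fee for her forecasts and pays a larger penalty if she fails. By Proposition 1 below, a true expert accepts. By Proposition 2, an uninformed expert who shares the tester's ambiguity, and evaluates each strategy by its worst case, declines.

## 4 Properties of the test

We begin with true experts, allowing for private information and for errors. Let $(\mathcal F_t)_{t\ge0}$ be any filtration such that $\omega_t$ is $\mathcal F_t$-measurable and $p_t$ is $\mathcal F_{t-1}$-measurable. Let $\pi_t=\Pr(\omega_t=1\mid\mathcal F_{t-1})$.

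**Proposition 1.** *Suppose that the distribution $P$ of $\omega$ is stationary, or absolutely continuous with respect to a stationary distribution. Then the expert passes almost surely on the event*
$$
\limsup_{t\to\infty}|p_t-\pi_t|<1/2.
$$
*In particular, a true expert passes with probability one on every stationary process.*

*Proof.* Let $Q$ be stationary with $P\ll Q$. By the ergodic theorem, $\varphi_n$ is a version of the $Q$-probability of $A_n$ conditional on the invariant $\sigma$-field. Since $G$ is invariant, bounded convergence gives
$$
Q(G\setminus A_n)=\int_G(1-\varphi_n)\,dQ\longrightarrow0.
$$
Hence $P(G\setminus A_n)\to0$. Choose $n_1<n_2<\cdots$ with $\sum_kP(G\setminus A_{n_k})<\infty$.

Let $D$ be the set of periods that are the first review at or after $n_k$ for some $k$. Whether $t\in D$ is determined by $\omega^{t-1}$. By the Borel–Cantelli lemma, almost surely on $G$, the set $D$ is infinite and $\omega_t=1$ for all but finitely many $t\in D$.

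We use Lévy's extension of that lemma (Williams (1991), Section 12.15): if $E_t\in\mathcal F_t$, then almost surely on the event $\sum_t\Pr(E_t\mid\mathcal F_{t-1})=\infty$,
$$
\frac{\sum_{t\le T}\mathbf 1_{E_t}}{\sum_{t\le T}\Pr(E_t\mid\mathcal F_{t-1})}\longrightarrow1.
$$
Taking $E_t=\{t\in D,\ \omega_t=0\}$ shows that $\sum_{t\in D}(1-\pi_t)<\infty$ almost surely on $G$. Thus $\pi_t\to1$ along $D$.

Now suppose that $\omega\in G$ and that $|p_t-\pi_t|<\eta<1/2$ for all large $t$. Every late period in $D$ is an alarm, so there are infinitely many alarms. Every late alarm has $\pi_t>1/2-\eta$. Applying Lévy's result to the events $\{t\text{ is a hit}\}$ shows that, outside a null set, the proportion of hits has lower limit at least $1/2-\eta$. $\square$

For stationary $P$ and $P_0$, write $\bar d(P,P_0)\le\delta$ if there is a jointly stationary pair $(\omega,y)$ with marginals $P$ and $P_0$ such that $\Pr(\omega_1\ne y_1)\le\delta$. This is Ornstein's distance. It measures the fraction of outcomes that must be altered to turn one process into the other.

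**Proposition 2.** *For every strategy $\sigma$, every stationary $P_0$, and every $\delta\in(0,1)$, there is a stationary $P$ with $\bar d(P,P_0)\le\delta$ under which $\sigma$ fails with probability one. If $P_0$ is ergodic, then $P$ can be taken to be ergodic.*

*Proof.* The process is built from nested words $w_0,w_1,\dots$. Each level of nesting that contains period 1 produces a review, whose outcome is 1 when the preceding level was skipped. Throughout, $y$ has distribution $P_0$ and is independent of all other randomness.

**Step 1: a chain of levels.** Let $\beta_j=1/\lceil\sqrt{j+4}\,\rceil$ for $j\ge0$. Let $(V_j)_{j\ge0}$ be the Markov chain on $\{0,1\}$ with $V_0=1$ and
$$
\Pr(V_{j+1}=0\mid V_j=1)=\beta_j,\qquad \Pr(V_{j+1}=1\mid V_j=0)=\beta_j^2.
$$
Say that level $j$ is *visited* if $V_j=1$. Since $\sum_j\beta_j^2=\infty$, infinitely many levels are visited almost surely.

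Let $u_j=\Pr(V_j=1)$. For $i<j$, let $q_{ij}$ be the probability that $i$ and $j$ are consecutive visited levels. These numbers are rational and satisfy
$$
\sum_{i<j}q_{ij}=u_j\quad(j\ge1),\qquad q_{i,i+1}=(1-\beta_i)u_i,\qquad\sum_{j>i+1}q_{ij}=\beta_iu_i.\tag{1}
$$
We also have
$$
u_j\to0,\qquad\text{and}\qquad\lim_{i\to\infty}\Pr(V_j=1\mid V_i=1)=u_j\ \text{ for each }j.\tag{2}
$$
The first limit holds because $u_{j+1}\le(1-\beta_j)u_j+\beta_j^2$, where $\beta_j\to0$ and $\sum_j\beta_j=\infty$. For the second, note that
$$
|\Pr(V_i=1\mid V_j=1)-u_i|\le\prod_{l=j}^{i-1}(1-\beta_l-\beta_l^2).
$$
The product decays faster than any power of $i$, whereas $u_i\ge\beta_{i-1}^2\ge1/(4(i+3))$. Hence $\Pr(V_i=1\mid V_j=1)/u_i\to1$, and Bayes' rule gives the limit.

**Step 2: the words.** We use the alphabet $\{0,1,*\}$, where $*$ is a blank to be filled by 0 or 1. Exponents denote repetition, and $N_j$ denotes the length of $w_j$. For $g\in\{0,1\}$, define the *marker*
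$$
[m,g]=1\,0^m\,1\,g\,1.
$$
Let $w_0=(1\,{*}^{m_0-1})^{m_0}\,[m_0,0]$, with $m_0$ so large that at most a fraction $\delta/2$ of its symbols are not blank.

For $m\ge N_i$, a *segment of type $i$* with parameters $(m,g)$ is obtained by repeating $w_i$ to total length $m!$ and then overwriting the last $m+4$ symbols with $[m,g]$. Each position of the segment corresponds to a position of $w_i$, whether or not it was overwritten. A position is *well placed* if, starting from it, at least $2m$ symbols come before this final marker. At most a fraction $(3m+4)/m!$ of the positions are not well placed.

Suppose that $w_0,\dots,w_{j-1}$ have been defined. In Step 3 we choose $m_j\ge N_{j-1}$ such that
$$
2^{m_j}\,\frac{3m_j+4}{m_j!}\le\delta\,2^{-j-1}.\tag{3}
$$
Let $w_j$ be a concatenation of segments with $m=m_j$ in which type $i<j$ makes up the fraction $q_{ij}/u_j$. The segments of type $j-1$ have $g=0$, and all others have $g=1$.

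For a position $r$ of $w_j$, let $x(j,r)$ be the infinite sequence obtained by repeating $w_j$ forever, starting from $r$. The following facts hold however the blanks are filled.

**(a)** *The sequence $x(j,r)$ has at most $m_j$ reviews, and all of them fall in the first $2N_j$ periods.*

Indeed, by induction $w_j$ begins and ends with 1, and its longest run has length $m_j$. Overwriting cannot lengthen an old run, because markers begin and end with 1. Any $2N_j$ consecutive symbols contain a complete marker with a run of length $m_j$, after which no record is possible.

**(b)** *Let $r$ be well placed in a segment of type $i$ in $w_j$, and let $r'$ be the corresponding position of $w_i$. Then $x(j,r)$ and $x(i,r')$ agree in the first $2m_j\ge2N_{j-1}$ periods. If their blanks are filled alike, then $x(j,r)$ has the reviews of $x(i,r')$ and exactly one more. It occurs in the period $t^*$ of the symbol $g$ in the segment's final marker, and $2m_j<t^*\le N_j$.*

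This follows from (a), since $m_j\ge N_i>m_i$ and no run in $x(j,r)$ is longer than $m_j$.

**Step 3: choosing the lengths.** For each integer $k\ge2$, define the score
$$
S_t^k=2^{\text{hits through }t}\,(1-1/k)^{\text{misses through }t}.
$$
This is the likelihood ratio, computed at alarms only, between probabilities $2/(k+1)$ and $1/(k+1)$ for outcome 1.

For $m\ge N_i$, confront $\sigma$ with a segment of type $i$ and length $m!$, starting from a uniformly drawn position. Here and below, a blank in period $t$ is filled by $y_t$. With $t^*$ the period of the symbol $g$ in the final marker, let
$$
a_i^k(m)=E\Big[S^k_{t^*-1}\,\mathbf 1\{\text{the start is well placed and }p_{t^*}>1/2\}\Big].
$$
This quantity does not depend on $g$. At most $m_i$ reviews precede $t^*$, so $0\le a_i^k(m)\le2^{m_i}$.

Once $w_i$ is defined, the Bolzano–Weierstrass theorem gives an infinite set $H_i$ of integers $m\ge N_i$ on which each of the functions $a_i^k$, $2\le k\le i$, varies by at most $2^{-i}$. For $i\ge1$, take $H_i\subset H_{i-1}$. Then choose $m_{i+1}\in H_i$ large enough to satisfy (3), and define $w_{i+1}$. Since $m_j\in H_i$ for all $j>i$,
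$$
|a_i^k(m_j)-a_i^k(m_{i+1})|\le2^{-i}\qquad\text{whenever }2\le k\le i<j.\tag{4}
$$
In this sense $\sigma$ cannot distinguish a step to the next level from a step that skips levels.

**Step 4: the process.** Draw the chain $(V_j)$, and assign to each visited level $j$ a position $r_j$ in $w_j$ as follows. The position $r_0$ is uniform. If $i<j$ are consecutive visited levels, draw $r_j$ uniformly from the positions in segments of type $i$ that correspond to $r_i$.

Induction, using (1) and the Markov property, gives two facts. Conditional on $i$ and $j$ being consecutive visited levels, $r_j$ is uniform on the segments of type $i$. Conditional on $j$ being visited, $r_j$ is uniform on $w_j$ and independent of the later values of the chain.

By (3) and the Borel–Cantelli lemma, almost surely $r_j$ is well placed for all large visited $j$. By (b), the sequences $x(j,r_j)$ converge to a sequence $x$, and almost surely
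$$
x\text{ agrees with }x(j,r_j)\text{ in the first }2N_j\text{ periods, for all large visited }j.\tag{5}
$$
Let $\omega$ be $x$ with its blanks filled from $y$, and let $P$ be its distribution.

To see that $x$ is stationary, let $J(M)$ be the first visited level above $M$. Conditional on $J(M)=j$ and on the preceding visited level, $r_j$ is uniform on a union of segments of length $m_j!$. Advancing $r_j$ cyclically by one position therefore changes its distribution by at most $1/m_{M+1}!$ in total variation. Letting $M\to\infty$ shows that $x$ and its shift have the same finite-dimensional distributions. Since $y$ is stationary and independent of $x$, the pair $(\omega,y)$ is stationary.

If $r_0$ is blank and all the later $r_j$ are well placed, then $\omega_1=y_1$. By (3),
$$
\Pr(\omega_1\ne y_1)\le\delta/2+\sum_{j\ge1}\delta\,2^{-j-1}=\delta.
$$

**Step 5: the first passing condition almost surely fails.** Fix $n>2N_0$, and define $j$ by $2N_{j-1}<n\le2N_j$. Let $i>j$.

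A position $r$ of $w_i$ lies in a segment of some type and so corresponds to a position of a lower word. Iterating gives a descending sequence of levels and positions. When $r$ is uniform, this sequence has the distribution in Step 4, conditional on $V_i=1$. Call $r$ *regular* if its sequence skips level $j$ and is well placed at every level above $j$. By (3), the fraction of positions that are not regular is at most
$$
\Pr(V_j=1\mid V_i=1)+2^{-j}.
$$

Let $r$ be regular, and let $l<j<l'$ be consecutive levels in its sequence. By (b), $x(i,r)$ agrees for at least $N_{l'}$ periods with the corresponding sequence at level $l'$. By (a) and (b), every review of the latter sequence but one occurs by period $2N_l<n$. The remaining review occurs in a period $t^*$ with
$$
n\le2m_{l'}<t^*\le N_{l'}\le N_i,
$$
and its outcome is 1 because $l<l'-1$. Thus every realization that agrees with a filling of $x(i,r)$ in the first $N_i$ periods belongs to $A_n$.

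By (5), for all large visited $i$, the first $N_i$ shifts of $x$ agree for $N_i$ periods with the sequences $x(i,r)$, where $r$ runs once through all positions of $w_i$. Hence
$$
\frac1{N_i}\sum_{s=0}^{N_i-1}\mathbf 1_{A_n}(L^s\omega)\ge1-\Pr(V_j=1\mid V_i=1)-2^{-j}.
$$
By the ergodic theorem, the left side converges almost surely to $\varphi_n(\omega)$. So (2) gives $\varphi_n(\omega)\ge1-u_j-2^{-j}$. As $n\to\infty$ we have $j\to\infty$, and therefore $\omega\in G$ almost surely.

**Step 6: the second passing condition almost surely fails.** Fix $k\ge2$ and omit it from the notation. By (a), the score of $\sigma$ against $x(j,r)$ is eventually constant, with final value at most $2^{m_j}$. Let $v_j$ be the expected final score when $r$ is uniform on $w_j$. Let $z_{ij}$ be the same expectation when $r$ is uniform on the segments of type $i$. Then
$$
u_jv_j=\sum_{i<j}q_{ij}z_{ij}\qquad(j\ge1).\tag{6}
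$$

Consider a start that is well placed in a segment of type $i$. By (b), the final score equals the final score against $x(i,r')$, except that an alarm at $t^*$ multiplies it by $1-1/k$ if $j=i+1$ and by $2$ otherwise. A uniform start in the segment makes $r'$ uniform on $w_i$. Starts that are not well placed contribute at most $2^{-j}$ to the expectation, by (3). Hence
$$
z_{i,i+1}\le v_i-\frac{a_i(m_{i+1})}{k}+2^{-i-1},
\qquad
z_{ij}\le v_i+a_i(m_j)+2^{-j}\quad(j>i+1).\tag{7}
$$

Let $Y_M$ be the final score against $x(J(M),r_{J(M)})$. Its expectation is
$$
C_M=\sum_{i\le M<j}q_{ij}z_{ij},
$$
which is finite by (7). For $M\ge k$, equations (1), (4), (6) and (7) give
$$
\begin{aligned}
C_M-C_{M-1}&=\sum_{j>M}q_{Mj}z_{Mj}-u_Mv_M\\
&\le u_M\,a_M(m_{M+1})\Big(\beta_M-\frac{1-\beta_M}{k}\Big)+2^{1-M}.
\end{aligned}
$$
The expression in large parentheses is negative for all large $M$, since $\beta_M\to0$. Thus $\sup_MC_M<\infty$, and Fatou's lemma gives $\liminf_MY_M<\infty$ almost surely.

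By (a) and (5), for all large $M$, the variable $Y_M$ equals the actual score along $\omega$ in period $2N_{J(M)}$. Therefore, almost surely,
$$
\liminf_{t\to\infty}S_t^k<\infty\qquad\text{for every }k\ge2.\tag{8}
$$

Suppose that there are infinitely many alarms and that the proportion of hits eventually exceeds some $\rho>0$. Choosing $k$ with $2^\rho(1-1/k)>1$ gives $S_t^k\to\infty$. By (8), this event has probability zero. Together with Step 5, this shows that $\sigma$ fails with probability one.

**Step 7: ergodicity.** Suppose that $P_0$ is ergodic, and take the ergodic decomposition of the distribution of $(\omega,y)$. Almost every component has second marginal $P_0$. Almost every component also has an ergodic first marginal under which $\sigma$ fails with probability one. The components with $\Pr(\omega_1\ne y_1)\le\delta$ have positive measure. The first marginal of a component with all three properties is the required process. $\square$

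Let $\Pi(\sigma,P)$ denote the probability that $\sigma$ passes under $P$. The two propositions show that the minmax equality fails by the largest possible margin.

**Corollary 1.** *With $P$ ranging over stationary distributions and $\mu$ over priors on them,*
$$
\sup_\sigma\inf_P\Pi(\sigma,P)=0
\qquad\text{and}\qquad
\inf_\mu\sup_\sigma\int\Pi(\sigma,P)\,d\mu(P)=1.
$$

*Proof.* The first equality is Proposition 2. Given $\mu$, the mean $\bar P=\int P\,d\mu(P)$ is stationary. By Proposition 1, the forecasts of $\bar P$ pass with $\bar P$-probability one. $\square$

A tester may doubt stationarity itself. In that case the test retains the topological guarantee that Stewart (2009) gives for true experts.

**Corollary 2.** *The set of $P\in\Delta(\Omega)$ under which a true expert fails with positive probability is category I in the weak\* topology.*

*Proof.* If a set of realizations is category I, then so is the set of distributions that give it positive probability (Dekel and Feinberg (2006), Proposition 1). It therefore suffices to show that $G$ is category I.

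Let $n\ge5$, and repeat the marker $[n,0]$ from any starting position. The first review at or after period $n$ occurs by period $2(n+4)$ and has outcome 0. Any finite history can thus be extended, by appending copies of this marker, so that the average defining $\varphi_n$ is below $1/2$ at an arbitrarily large $T$, whatever follows. Hence $\{\varphi_n>1/2\}$ is category I. The union of these sets over $n\ge5$ contains $G$. $\square$

## 5 Example

One might suppose that stationarity helps only because it makes the data regular. Consider a tester who assumes instead that $P(B)=1$, where $B$ is the set of realizations along which every finite word has a limiting frequency. Every stationary process satisfies this assumption. Yet no analogue of our test exists for this tester, and the same holds for any other restriction on sample paths.

**Claim.** *Let $B\subset\Omega$ be Borel. Suppose that, under every $P$ with $P(B)=1$, a test almost surely passes every forecaster whose errors almost surely tend to zero. Then for each $\delta>0$, some strategy passes with probability at least $1-\delta$ under every such $P$.*

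*Proof.* Modify the test so that it passes everyone when $\omega\notin B$. Consider any $P\in\Delta(\Omega)$ with $P(B)>0$. By Blackwell and Dubins (1962), the difference between the forecasts of $P$ and those of $P(\cdot\mid B)$ tends to zero $P(\cdot\mid B)$-almost surely. Hence the modified test passes the true expert with probability one under every $P\in\Delta(\Omega)$.

Shmaya (2008) proves that for any Borel test with this property and any $\delta>0$, some strategy passes with probability at least $1-\delta$ under every $P$. On $B$, the modified test agrees with the original one. $\square$

What stationarity adds is the first step in the proof of Proposition 1. It links the frequency $\varphi_n$, which the tester observes, to the probability of $A_n$ for the single history that starts in period 1.

## 6 Discussion

Stewart's tester fixes a benchmark and asks the expert to beat it. The scores in Step 3 do the same, using a benchmark under which outcome 1 is unlikely at every review. On $G$, every Bayesian with a correct prior over stationary processes beats such a benchmark. She does so by choosing dates $n_1<n_2<\cdots$ that are sparse enough for her prior. Proposition 2 shows that no randomized or adaptive substitute for these dates works for all priors at once.

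The tolerance in Proposition 1 cannot be much enlarged. A test that forgave errors of size $1/2$ would pass the constant forecast $1/2$. A test that forgave all errors with vanishing time average would also be manipulable, since a single forecasting rule achieves this on every stationary ergodic process (Bailey (1976), Ornstein (1978)). The infinite horizon is necessary as well: every test with a fixed finite horizon that passes all stationary true experts is manipulable on stationary processes (Sandroni and Shmaya (2014), Proposition 1).

The guarantee against false experts is a worst-case one. The process in Proposition 2 depends on the strategy, and the test passes everyone outside $G$. Some such limitation is unavoidable, because the argument for the second equality in Corollary 1 applies to every test that passes all stationary true experts. We have shown that each strategy fails on a dense set of stationary processes. Whether some test makes each strategy fail on a residual set of them is left open.
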